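# Minimax limits of bias correction for Welch's spectral estimator with non-vanishing tapers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias corrections of quadratic spectral estimators act after the data have been tapered and averaged. We determine how much any such correction can achieve for Welch's estimator. The series is Gaussian and of length $n=ML$. Its spectrum is of order one with $r$ derivatives near the target frequency, and is bounded elsewhere by a dynamic range $D$ that is at most polynomial in $L$. The estimator uses $M$ non-overlapping segments, where $16L\le M\le L^{2r-1/2}$, and a smooth, symmetric, strictly positive taper, such as the rectangular or Hamming taper. In this setting, linear corrections reduce the leakage error $D/L$ by a factor $M^{1/2}$ and no more, so none is uniformly consistent once $D\ge(nL)^{1/2}$. For arbitrary corrections we find the minimax rate, up to a factor $(\log L)^{1/2}$ over one range of $D$. When $D\ge n$ the rate is exactly $L^{-r/(2r+1)}$, that of a single segment: the whole benefit of averaging is lost, but consistency is not. This rate is attained by dividing the local variance of the estimate by its local mean.

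## 1 Corrections of Welch's Estimator

Let $\{X_t\}$ be a real, zero-mean stationary process with auto-covariance sequence $\gamma(\tau)$ and power spectral density $f(\omega)=\sum_\tau\gamma(\tau)e^{-i\omega\tau}$. We observe $X=(X_0,\dots,X_{n-1})$ and wish to estimate $f$ at a frequency $\omega_0$ where the power is comparatively low. Fix an integer $r\ge1$ and a band $\mathcal B=[\omega_0-\delta,\omega_0+\delta]\subset(0,\pi)$.

**Assumption 1.** The process is Gaussian and $f$ belongs to the class $\mathcal F(D)$ of even functions such that $0\le f\le D$ everywhere and, on $\mathcal B$, $f$ has $r$ continuous derivatives, $1/2\le f\le2$ and $|f^{(r)}|\le1$.

Astfalck, Sykulski & Cripps (2024b), extending their treatment of Welch's estimator (2024a), reduce the bias of a quadratic spectral estimator by fitting deliberately blurred basis functions to it. They offer the method as a complement to tapering. We ask whether a better correction could repair whatever leakage the taper lets through.

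The closest earlier theory is that of Dahlhaus (1990), who explains leakage through the uniform rates of several estimators, including segment estimators, over classes of spectra that grow with $n$. Karnik et al. (2022) bound the leakage of multitaper estimators, and Das et al. (2009) observe numerically that deconvolving a periodogram affected by leakage leaves inflated error bars. These works concern specified estimators. Minimax lower bounds such as those of Romero & Speckbacher (2021) concern the full sample, and so cannot detect information that an estimator has discarded. Here we bound the error of every function of Welch's estimator.

Write $n=ML$, $\eta_t=h(t/L)$ and $h_t=L^{-1/2}\eta_t$. Welch's estimator with non-overlapping segments is
$$
I(\omega)=\frac1M\sum_{m=0}^{M-1}|J_m(\omega)|^2=\sum_{|\tau|<L}c_\tau e^{-i\omega\tau},\qquad J_m(\omega)=\sum_{t=0}^{L-1}h_tX_{mL+t}e^{-i\omega t}.
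$$
Its coefficients satisfy $\mathrm E[c_\tau]=\kappa_\tau\gamma(\tau)$, where $\kappa_\tau=\sum_{t=0}^{L-1-|\tau|}h_th_{t+|\tau|}$.

**Assumption 2.** The function $h$ is infinitely differentiable and strictly positive on $[0,1]$, with $h(x)=h(1-x)$ and $\int_0^1h^2=1$. For a fixed $p_0$,
$$16L\le M\le L^{2r-1/2},\qquad 4\le D\le L^{p_0}.$$

This covers Bartlett's estimator and the Hamming and Kaiser tapers. For $r\ge2$ it includes the scaling $L\asymp n^{1/3}$ of Remark 1 in Astfalck et al. (2024b).

**Definition 1.** A *correction* is a measurable real function $\varphi(I)$ of $(c_0,\dots,c_{L-1})$. It is *linear* if that function is affine. Define $\mathcal R$ as the infimum of those $x$ for which some correction satisfies
$$\mathrm{pr}_f\{|\varphi(I)-f(\omega_0)|\le x\}\ge3/4\quad\text{for all }f\in\mathcal F(D).$$
Define $\mathcal R_{\rm Lin}$ in the same way using only linear corrections.

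**Example 1 (Fitting biased bases).** A weighted least squares fit of biased bases to $I$ is a linear correction if the weights are fixed. It remains a correction when the weights are computed from $I$, as in Astfalck et al. (2024b), when the coefficients are constrained to be non-negative, and when the bases are selected using $I$.

Throughout, $L$ is sufficiently large, and the constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $r,\omega_0,\delta,h,p_0$ and fixed auxiliary choices. Put
$$\nu=\frac r{2r+1},\qquad \ell=\frac DL,\qquad N=L+\frac n{1+\ell}.$$
Here $n^{-\nu}$ is the classical rate of estimation, and $\ell$ is the worst-case order of the leakage in $I(\omega_0)$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
N^{-\nu}+\min\Big\{\frac{\ell}{M^{1/2}},\frac1{L^{1/2}}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ N^{-\nu}+\min\Big\{\frac{\ell}{M^{1/2}},\Big(\frac{\log L}L\Big)^{1/2}\Big\},\tag{1}
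$$
$$
\mathcal R_{\rm Lin}\ \asymp\ n^{-\nu}+\min\Big\{\frac{\ell}{M^{1/2}},1\Big\}.\tag{2}
$$
*In particular, if $D\ge n$ then $\mathcal R\asymp L^{-\nu}$ and $\mathcal R_{\rm Lin}\asymp1$.*

The lower bounds are proved in Section 2 and the upper bounds in Section 3. We call a quantity *negligible* if it is $\mathcal O(L^{-p})$, in every moment if it is random, where $p$ may be fixed as large as required. For smooth, compactly supported $\psi$ and any $p$, summation by parts gives
$$
\Big|\sum_\tau\psi(\tau/k)e^{-i\omega\tau}\Big|\lesssim k(1+k|\omega|)^{-p},\qquad|\omega|\le\pi.\tag{3}
$$
Fix a flat-top window $\psi_0$ in the sense of Politis & Romano (1995): it is smooth and even, takes values in $[0,1]$, is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$.

We use Jackson's approximation theorem, the Gaussian Poincaré inequality, and the equivalence of all moment norms for Gaussian polynomials of bounded degree. We also use the inequality of Carbery & Wright (2001): a non-zero polynomial $\Pi$ of degree at most two in Gaussian variables satisfies
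$$
\mathrm{pr}\{|\Pi|\le x(\mathrm E\Pi^2)^{1/2}\}\lesssim x^{1/2}.\tag{4}
$$

## 2 Statistical Limits

A family of quadratic forms carries information about a parameter both through its mean and through the size of its fluctuations. Our first result bounds the total information by one term for each. The proof represents the score by Gaussian integration by parts, a device used by Gobet (2001) and Corcuera & Kohatsu-Higa (2011). What we need in addition is a constant that does not depend on the number of forms.

For $0\le\theta\le\theta_1$ let $X=RZ+R_\theta'Z'$, where $Z$ and $Z'$ are independent standard Gaussian vectors, the matrix $R$ has full row rank, and the matrix $R_\theta'$ is continuously differentiable in $\theta$. Put $V=\partial_\theta X$, and write $\Sigma$ and $\Sigma_V$ for the covariance matrices of $X$ and $V$. Let $w\mapsto A_w$ be an injective linear map from $\mathbb R^L$ to symmetric matrices, and define
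$$\Gamma(w)=|R^{\rm T}A_wX|^2,\qquad q(w)=\mathrm E\,\Gamma(w).$$
Let $A_1,\dots,A_L$ correspond to a $q$-orthonormal basis of $\mathbb R^L$, and put
$$
\mathcal I_1=\sup_{w\ne0}\frac{(\partial_\theta\mathrm E[X^{\rm T}A_wX])^2}{q(w)},\qquad \mathcal I_2=\sum_{i=1}^L\mathrm{tr}(A_i\Sigma A_i\Sigma_V).
$$

**Proposition 1.** *Suppose that, for all $\theta$,*

(a) $\mathrm E\sup_{w\neq0}\{q(w)/\Gamma(w)\}^4\le C_0$;

(b) $\|R^{\rm T}A_wR\|_{\rm op}^2\le C_0\,q(w)/L$ *for all $w$.*

*Then the laws of $(X^{\rm T}A_wX)_{w}$ at $\theta=0$ and $\theta=\theta_1$ differ in total variation by at most $C\theta_1\sup_\theta(\mathcal I_1+\mathcal I_2)^{1/2}$, where $C$ depends only on $C_0$.*

*Proof.* Let $\varphi$ be a smooth, compactly supported function of the forms, with $|\varphi|\le1$. It suffices to bound $\partial_\theta\mathrm E\varphi$ at a fixed $\theta$, where we use the coordinates $X^{\rm T}A_iX$.

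Let $B$ be the matrix with columns $R^{\rm T}A_iX$. Put $\tilde A_i=R^{\rm T}A_iR$ and $\tilde V=R^{\rm T}(RR^{\rm T})^{-1}V$, and define
$$b=B^{\rm T}\tilde V=(X^{\rm T}A_iV)_{i},\qquad y=(B^{\rm T}B)^{-1}b,\qquad v=By.$$
Since $\partial_\theta\varphi=2b^{\rm T}\nabla\varphi$ and $\nabla_Z\varphi=2B\nabla\varphi$, integration by parts in $Z$ gives
$$\partial_\theta\mathrm E\varphi=\mathrm E[v^{\rm T}\nabla_Z\varphi]=\mathrm E[\varphi\,(Z^{\rm T}v-\mathrm{div}_Zv)].$$
A further integration by parts gives $\mathrm E(Z^{\rm T}v-\mathrm{div}_Zv)^2\le\mathrm E|v|^2+\mathrm E\|\partial_Zv\|_{\rm F}^2$.

The vector $\tilde V$ does not depend on $Z$. Hence, with $P=B(B^{\rm T}B)^{-1}B^{\rm T}$, the derivative of $v$ in the direction $x$ is
$$(\mathrm{Id}-P)\sum_iy_i\tilde A_ix+B(B^{\rm T}B)^{-1}\big(x^{\rm T}\tilde A_i(\tilde V-v)\big)_i.$$
Let $\xi=\|(B^{\rm T}B)^{-1}\|_{\rm op}=\sup_wq(w)/\Gamma(w)$, so that $|v|^2\le\xi|b|^2$. Because $\|R^{\rm T}A_wR\|_{\rm F}^2\le q(w)$, the first term has squared Frobenius norm at most $|y|^2\le\xi^2|b|^2$. By (b), that of the second is at most $2\xi\sum_i|R^{\rm T}A_iV|^2+2C_0\xi|v|^2$. Therefore
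$$|v|^2+\|\partial_Zv\|_{\rm F}^2\le C(1+\xi^2)\Big(|b|^2+\sum_i|R^{\rm T}A_iV|^2\Big).$$
The last factor is a non-negative polynomial of degree four. By the Cauchy–Schwarz inequality, (a) and the equivalence of moments, the right side has expectation at most a constant times the expectation of that factor. This is at most $\mathcal I_1/4+3\mathcal I_2$, because $\sum_i(\mathrm Eb_i)^2=\mathcal I_1/4$ and
$$\mathrm{var}[b_i]\le2\,\mathrm{tr}(A_i\Sigma A_i\Sigma_V),\qquad \mathrm E|R^{\rm T}A_iV|^2\le\mathrm{tr}(A_i\Sigma A_i\Sigma_V).$$

To justify the integrations by parts, replace $B^{\rm T}B$ by $B^{\rm T}B+\varepsilon\,\mathrm{Id}$. Then $v$ and its derivatives have polynomial growth, every bound above remains valid, and $\mathrm E[v^{\rm T}\nabla_Z\varphi]\to\partial_\theta\mathrm E\varphi$ as $\varepsilon\to0$ by dominated convergence. ∎

**Example 2 (A least favourable family).** Fix a smooth, even, periodic function $\Phi$ with values in $[0,1]$ that vanishes on $\pm\mathcal B$ but not identically. Let $u_t$ be its Fourier coefficients for $|t|\le L/4$, and zero otherwise. Then $U(\omega)=\sum_tu_te^{-i\omega t}$ and its derivatives differ negligibly from those of $\Phi$.

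Let $g(\omega)=\sum_{|\tau|<L}g_\tau e^{-i\omega\tau}$ be real and even, with $\theta_1(\|g\|_\infty+\|g^{(r)}\|_\infty)\le1/2$. Then
$$f_\theta=1+\theta g+DU^2/4$$
belongs to $\mathcal F(D)$ for $0\le\theta\le\theta_1$. Write $\Sigma(g)$ for the $n\times n$ Toeplitz matrix $(g_{s-t})$. Using independent standard Gaussian white noises $\epsilon,\epsilon',\epsilon''$, a sample from $f_\theta$ is
$$X=S+\tfrac12\epsilon'+\{\tfrac34\mathrm{Id}+\theta\Sigma(g)\}^{1/2}\epsilon'',\qquad S_t=\tfrac12D^{1/2}\sum_j\epsilon_ju_{t-j}.$$
Differentiating in $\theta$ shows that $\Sigma_V\preceq\Sigma(g)^2\preceq\Sigma(g^2)$.

Let $Z$ consist of $\epsilon'$ and the innovations $\epsilon_L,\dots,\epsilon_{(M-1)L}$ at the joins between segments. Let $A_w$ be block diagonal, with $M$ blocks equal to $(\eta_sw_{|s-t|}\eta_t)_{0\le s,t<L}$. Then $X^{\rm T}A_wX=n\sum_{|\tau|<L}w_{|\tau|}c_\tau$, so observing these forms is the same as observing $I$. With $u^{(m)}=(u_{t-mL})_{0\le t<n}$,
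$$
\Gamma(w)=\frac14|A_wX|^2+\frac D4\sum_{m=1}^{M-1}(u^{(m)\rm T}A_wX)^2,\qquad \partial_\theta\mathrm E[X^{\rm T}A_wX]=n\sum_{|\tau|<L}w_{|\tau|}\kappa_\tau g_\tau.\tag{5}
$$

**Lemma 1.** *Under Assumption 2, Example 2 satisfies (a) and (b) with a fixed $C_0$, and*
$$
q(w)\gtrsim M\sum_{\tau=0}^{L-1}(L-\tau+D)w_\tau^2+MD^2(u^{(1)\rm T}A_wu^{(1)})^2.\tag{6}
$$

*Proof.* For $m\ge1$, let $\Gamma_m(w)$ be the contribution to $\Gamma(w)$ of segment $m$ of $A_wX$ together with the $m$th term of the sum in (5). Each $\Gamma_m(w)$ is the same non-negative quadratic form in the $2L$ values of segments $m-1$ and $m$, and $q(w)\le M\,\mathrm E\Gamma_1(w)$.

As $f_\theta$ has degree less than $L$, the pairs of segments indexed by $m=1,4,7,\dots$ are independent. There are $M'\ge M/4\ge4L$ of them. Whitening these pairs shows that $\Gamma(w)\ge\sigma^2\mathrm E\Gamma_1(w)$ for all $w$, where $\sigma$ is the least singular value of a $2L\times M'$ standard Gaussian matrix. Proposition 10.4 of Halko et al. (2011) gives
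$$\mathrm{pr}\{1/\sigma\ge e\,x\,M'^{1/2}/(M'-2L+1)\}\le x^{-(M'-2L)},\qquad x\ge1.$$
Thus $\mathrm E(M/\sigma^2)^4\lesssim1$, which is (a).

Group the coordinates of $Z$ by segment. The matrix $R^{\rm T}A_wR$ is then block tridiagonal, and each of its blocks is a submatrix of a block that is repeated at least $M-2$ times. Its squared operator norm is therefore at most $9\|R^{\rm T}A_wR\|_{\rm F}^2/(M-2)\le9q(w)/(M-2)$, which gives (b).

For (6), the contributions of $\epsilon'$ and of $\epsilon_{mL}$ show respectively that
$$\mathrm E|A_wX|^2\gtrsim M\sum_\tau(L-\tau)w_\tau^2,\qquad \mathrm E(u^{(m)\rm T}A_wX)^2\ge\frac D4(u^{(1)\rm T}A_wu^{(1)})^2.$$
The contribution of $S$ shows that $q(w)\gtrsim M\sum_{t=0}^{L-1}\mathrm Ey_t^2$, where $y_t=\sum_{s=0}^{L-1}w_{|t-s|}\eta_sS_s$. It remains to show that $\sum_t\mathrm Ey_t^2\gtrsim D|w|^2$.

Define $y_t'$ as $y_t$ with $S_{s+1}$ in place of $S_s$, so that the two have the same variance. For $t\le L-2$,
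$$y_{t+1}-y_t'=w_{t+1}\eta_0S_0-w_{L-1-t}\eta_{L-1}S_L+\sum_{s=0}^{L-2}w_{|t-s|}(\eta_{s+1}-\eta_s)S_{s+1}.$$
The variables $S_0$ and $S_L$ are independent with variance of order $D$, and the last sum has variance $\mathcal O(D|w|^2/L^2)$. Hence
$$Dw_{t+1}^2\lesssim\mathrm Ey_{t+1}^2+\mathrm Ey_t^2+D|w|^2/L^2.$$
The definition of $y_0$ also gives $Dw_0^2\lesssim\mathrm Ey_0^2+D\sum_{\tau\ge1}w_\tau^2$. Summing, $D|w|^2\lesssim\sum_t\mathrm Ey_t^2+D|w|^2/L$, and the last term is absorbed when $L$ is large. ∎

**Proposition 2.** *Under Assumptions 1 and 2, the lower bounds in (1) and (2) hold.*

*Proof.* If the laws of $I$ under $f_0$ and $f_{\theta_1}$ differ by less than $1/2$ in total variation, then $\mathcal R\ge\theta_1|g(\omega_0)|/2$. We use two choices of $g$, and $c$ denotes a sufficiently small constant.

*A smooth perturbation.* We choose $g$ so that its effect on the mean of $I$ matches that of pulses placed at the joins. For $0\le t<L$ put $x_t^+=\eta_tu_t$ and $x_t^-=\eta_tu_{t-L}$, extend both by zero, and define
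$$g_\tau=\kappa_\tau^{-1}\sum_t(x_t^+x_{t+\tau}^++x_t^-x_{t+\tau}^-).$$
These coefficients vanish for $|\tau|>L/4$ and decay faster than any power of $|\tau|$, uniformly in $L$. Thus $\|g\|_\infty+\|g^{(r)}\|_\infty\lesssim1$. By dominated convergence,
$$g(\omega_0)=h(0)^2\Big|\sum_{t\ge0}u_te^{-i\omega_0t}\Big|^2+h(1)^2\Big|\sum_{t<0}u_te^{-i\omega_0t}\Big|^2+o(1).$$
The real part of the first sum tends to $\{\Phi(\omega_0)+u_0\}/2=u_0/2>0$, so $g(\omega_0)\gtrsim1$.

By construction, the derivative in (5) equals $n\,u^{(1)\rm T}A_wu^{(1)}$. Hence (6) gives
$$
\mathcal I_1\lesssim n^2/(MD^2)=M/\ell^2.\tag{7}
$$
Also $\mathcal I_2\le\|g\|_\infty^2\sum_i\mathrm E|A_iX|^2\le4L\|g\|_\infty^2$. Proposition 1 with $\theta_1=c\min(\ell M^{-1/2},L^{-1/2})$ gives the second term of the lower bound in (1).

*A narrow perturbation.* Put $k=\lceil N^{1/(2r+1)}\rceil$, which is $o(L)$ by Assumption 2, and $g_\tau=k^{-1}\psi_0(\tau/k)\cos(\omega_0\tau)$. Then
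$$g(\omega_0)\asymp\|g\|_\infty\asymp1,\qquad\|g^{(r)}\|_\infty\lesssim k^r,\qquad\sum_\tau g_\tau^2\lesssim1/k.$$
By (5), (6) and the Cauchy–Schwarz inequality,
$$\mathcal I_1\lesssim\frac{n^2}{M(L+D)k}=\frac n{(1+\ell)k}.$$

The quantity $\mathcal I_2$ is the trace of a non-negative quadratic form relative to $q$, so it increases when $q$ is replaced by a smaller form. Let $E_\tau$ be the matrix $A_w$ for the coordinate vector $w$ at lag $\tau$. Then (6) gives
$$
\mathcal I_2\lesssim\sum_{\tau=0}^{L-1}\frac{\mathrm{tr}\{E_\tau\Sigma E_\tau\Sigma(g^2)\}}{M(L-\tau+D)}.\tag{8}
$$
With $e_\omega=(e^{i\omega t})_t$, the numerator equals
$$(2\pi)^{-2}\iint f_\theta(\omega)\,g(\omega')^2\,|e_{\omega'}^{\rm H}E_\tau e_\omega|^2\,d\omega\,d\omega'.$$
Where $|\omega-\omega'|\ge\delta/2$ modulo $2\pi$, summation by parts within a segment gives $|e_{\omega'}^{\rm H}E_\tau e_\omega|\lesssim|\sum_me^{i(\omega-\omega')mL}|$. This region therefore contributes $\mathcal O(DM/k)$. Elsewhere, either $\omega\in\pm\mathcal B$ and $f_\theta(\omega)\le2$, or $g(\omega')$ is negligible by (3). Since $|E_\tau e_{\omega'}|^2\lesssim M(L-\tau)$, Parseval's identity in $\omega$ bounds this second contribution by $\mathcal O\{M(L-\tau)/k\}$.

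Each term of (8) is thus $\mathcal O(1/k)$, and $\mathcal I_1+\mathcal I_2\lesssim N/k$. Proposition 1 with $\theta_1=ck^{-r}$ gives $\mathcal R\gtrsim N^{-\nu}$.

*Linear corrections.* We already have $\mathcal R_{\rm Lin}\ge\mathcal R\gtrsim n^{-\nu}$. Suppose that $\varphi=\text{constant}+X^{\rm T}A_wX$ attains the accuracy $x$ in Definition 1. By (4), its root-mean-squared error is $\mathcal O(x)$ throughout $\mathcal F(D)$. Take the smooth perturbation with $\theta_1=c\min(\ell M^{-1/2},1)$. Then
$$q(w)\le\mathrm{tr}(A_w\Sigma A_w\Sigma)=\tfrac12\mathrm{var}[\varphi]\lesssim x^2.$$
By (7), the mean of $\varphi$ changes by $\mathcal O(\theta_1xM^{1/2}/\ell)=\mathcal O(x)$ between $\theta=0$ and $\theta=\theta_1$. The bias is $\mathcal O(x)$ at both ends, while the target changes by $\theta_1g(\omega_0)$. Hence $x\gtrsim\theta_1$. ∎

## 3 Bias correction at high dynamic range

### 3.1 Structure of the leakage

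Assumptions 1 and 2 are in force in this section. Let $\chi$ be smooth and even, with values in $[0,1]$, supported in $\pm\mathcal B$ and equal to one within $\delta/2$ of $\pm\omega_0$. We may write $X=Y+S$, where $Y$ and $S$ are independent Gaussian processes with spectra $f_Y=\chi f$ and $f_S=f-f_Y$. The function $f_Y$ is at most 2 and has $r$ bounded derivatives on the circle. Superscripts $Y$ and $S$ indicate statistics computed from one component. Put $\lambda=\mathrm E[S_0^2]/L\le\ell$.

That leakage consists of smooth terms generated at the ends of a record is well known in system identification (Pintelon et al., 1997). We need the following form. Let $\Omega$ be the closed complex disc with centre $\omega_0$ and radius $\delta/4$.

**Lemma 2.** *There are functions $a_m$ and $b_m$, linear in $S$ and analytic on $\Omega$, such that $J_m^S(\omega)-a_m(\omega)-e^{-iL\omega}b_m(\omega)$ is negligible, uniformly over real $\omega\in\Omega$. Define*
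$$\Lambda(\omega)=\frac1M\sum_m\{|a_m(\omega)|^2+|b_m(\omega)|^2\},\quad s_m=\sup_\Omega(|a_m|+|b_m|),\quad\Lambda_*=\frac1M\sum_ms_m^2.$$
*Then $\Lambda$ extends from real $\omega$ to an analytic function on $\Omega$ bounded by $\Lambda_*$, and*
$$\mathrm E\Lambda_*\asymp\mathrm E\Lambda(\omega_0)\asymp\lambda,\qquad\mathrm{var}[\Lambda(\omega_0)]\lesssim\ell^2/M.$$

*Proof.* Extend $h$ smoothly beyond $[0,1]$ and let $\Delta$ denote the forward difference, so that $\Delta^j\eta_t=\mathcal O(L^{-j})$. Summing by parts $p$ times,
$$\sum_{t=0}^{L-1}\eta_tz^t=\sum_{j<p}\frac{z^j(\Delta^j\eta_0-z^L\Delta^j\eta_L)}{(1-z)^{j+1}}+\Big(\frac z{1-z}\Big)^p\sum_{t=0}^{L-1}\Delta^p\eta_tz^t.$$
Take $z=e^{i(\omega'-\omega)}$. If $\omega'$ is in the support of $f_S$ and $\omega$ is complex with $|\omega-\omega_0|\le\delta/3$, then $|1-z|\gtrsim1$. Multiply the identity by $L^{-1/2}e^{i\omega'mL}$ and integrate in $\omega'$ against the random measure in the spectral representation of $S$. The left side becomes $J_m^S(\omega)$. The terms at $0$ and $L$ define $a_m(\omega)$ and $e^{-iL\omega}b_m(\omega)$, and the remainder is negligible for real $\omega$.

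The transfer functions of $a_m$ and $b_m$ have modulus of order $L^{-1/2}$ on the support of $f_S$, because $h(0)=h(1)>0$. Hence $\mathrm E|a_m(\omega)|^2\asymp\mathrm E|b_m(\omega)|^2\asymp\lambda$ on the disc of radius $\delta/3$, and Cauchy's formula gives $\mathrm Es_m^2\lesssim\lambda$.

Since $f_S\le D$, Parseval's identity gives $\mathrm E|\sum_mx_ma_m(\omega_0)|^2\lesssim\ell\sum_m|x_m|^2$ for complex $x_m$, and likewise for $b_m$. Thus $M\Lambda(\omega_0)$ is the squared norm of a real Gaussian vector of dimension $4M$ whose covariance has norm $\mathcal O(\ell)$. This gives the variance bound. The analytic extension replaces $|a_m(\omega)|^2$ by $a_m(\omega)\overline{a_m(\bar\omega)}$, and similarly for $b_m$. ∎

### 3.2 Non-linear correction

Given $S$, the local mean of $I$ near $\omega_0$ is approximately $\mu=f+\Lambda$. The leakage $\Lambda$ is smooth, but its interference with $Y$ produces rapid fluctuations whose power is proportional to $f\Lambda$. The leakage thus plays the part of the reference wave in holography (Gabor, 1948). We construct a local variance that estimates $f\mu$, and divide it by an estimate of $\mu$.

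Put $h_2(x)=\int_0^{1-x}h(y)^2h(y+x)^2dy$. The ratio $h_2/h^2$ is continuous, positive at 0 and zero at 1. Take non-zero smooth real functions $\psi_1$ and $\psi_2$, compactly supported in $(0,1/2)$ and $(1/2,1)$, sufficiently near 0 and 1 respectively. The two vectors $(\int\psi_j^2h^2,\int\psi_j^2h_2)$ are then linearly independent, so there are constants $d_1,d_2$ with
$$
\sum_{j=1}^2d_j\int\psi_j^2h^2=\sum_{j=1}^2d_j\int\psi_j^2h_2=1.\tag{9}
$$
With $k_0=\lceil L^{1/2}\rceil$, define
$$\hat\mu_k(\omega)=\sum_\tau\psi_0(\tau/k)c_\tau e^{-i\omega\tau},\qquad G_j(\omega)=\sum_\tau\psi_j(\tau/L)c_\tau e^{-i\omega\tau},$$
$$\hat v=M(d_1|G_1|^2+d_2|G_2|^2),\qquad \tilde f=\frac{\hat v}{\max(\hat\mu_{k_0},1/4)}.$$
We use only $L^{1/(2r+1)}\le k\le L/4$, and frequencies in $\mathcal B_0=[\omega_0-\delta/16,\omega_0+\delta/16]$.

For the analysis, take a smooth periodic function $\chi_1$ with values in $[0,1]$, supported within $\delta/6$ of $\omega_0$ and equal to one within $\delta/8$. Put
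$$\tilde J_m=J_m^Y+\chi_1a_m+e^{-iL\omega}\chi_1b_m,\qquad\tilde I=\frac1M\sum_m|\tilde J_m|^2.$$
By Lemma 2 and (3), replacing $I$ by $\tilde I$ changes $\hat\mu_k$, $G_j$, $\hat v$ and $\tilde f$ negligibly in supremum norm on $\mathcal B_0$. We make this replacement for the rest of the subsection, and write $\tilde c_\tau$ for the Fourier coefficients of $\tilde I$. A subscript $S$ denotes conditioning on $S$, and $H=1+\Lambda_*$.

**Lemma 3.** *Let $\omega\in\mathcal B_0$, and let $K$ be a real function supported in $\mathcal B_0$, possibly depending on $S$, with $L^2$ norm $\|K\|$.*

(i) $\mathrm E_S\hat\mu_k(\omega)=\bar f_k(\omega)+\Lambda(\omega)+\mathcal O(L^{-p}\Lambda_*)$, *where $\bar f_k$ is non-random and* $|\bar f_k(\omega)-f(\omega)|\lesssim k^{-r}+L^{-1/2}$.

(ii) $\mathrm{var}_S[\hat\mu_k(\omega)]\lesssim kH/n$, $\ \mathrm{var}_S[\int K\hat\mu_k]\lesssim\|K\|^2H/n$ *and* $\mathrm E_S\sup|\hat\mu_k-\mathrm E_S\hat\mu_k|\lesssim k(H/n)^{1/2}$.

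(iii) *If $\Lambda_*\le L^{p_0}$, then*
$$|\mathrm E_S\hat v(\omega)-f(\omega)\mu(\omega)|\lesssim HL^{-1/2},\qquad\mathrm E_S|\hat v(\omega)|\lesssim H,\qquad\mathrm{var}_S\Big[\int K\hat v\Big]\lesssim\frac{H^2\|K\|^2}L.$$

*Proof.* We begin with two estimates. Let $x$ have entries $x_{mL+t}=\xi_mL^{-1/2}\varrho(t/L)e^{\pm i\omega t}$, where $\omega$ is any real frequency and $\varrho$ and $\varrho'$ are $\mathcal O(1)$. By summation by parts, the Fourier transform of $x$ at $\omega'$ is $\mathcal O(L^{-1/2}|\omega'\mp\omega|^{-1}|\sum_m\xi_me^{-i\omega'mL}|)$, with distances taken modulo $2\pi$. Since $f_Y$ is even and Lipschitz, Parseval's identity shows that the covariance matrix $\Sigma_Y$ of $Y$ satisfies
$$
|\Sigma_Yx-f_Y(\omega)x|^2\lesssim L^{-1}\sum_m|\xi_m|^2.\tag{10}
$$

Next, for a finite complex sequence $y$ put $\hat y(\omega)=\sum_\tau y_\tau e^{i\omega\tau}$. The derivative of $\sum_\tau y_\tau\tilde c_\tau=(2\pi)^{-1}\int\hat y\tilde I$ with respect to $Y_{mL+t}$ is $h_t(\pi M)^{-1}\int\hat y\,\mathrm{Re}(e^{i\omega t}\tilde J_m)$. Bessel's inequality in $t$, followed by summation over $m$, gives
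$$
\Big|\sum_\tau y_\tau\nabla_Y\tilde c_\tau\Big|^2\lesssim\frac1n\int|\hat y|^2\tilde I\lesssim\frac{|y|^2}n\sup\tilde I.\tag{11}
$$
If $\mathbf Y$ is the $M\times L$ matrix of segments of $Y$, then $\sup\tilde I\lesssim\|\mathbf Y\|_{\rm op}^2/M+\Lambda_*$. As $\Sigma_Y\preceq2\,\mathrm{Id}$, adding a suitable independent Gaussian matrix to $\mathbf Y$ produces independent entries of variance 2. Jensen's inequality and the standard bound for the norm of such a matrix give $\mathrm E\|\mathbf Y\|_{\rm op}^4\lesssim(M+L)^2$. Hence
$$
\mathrm E_S(\sup\tilde I)^2\lesssim H^2.\tag{12}
$$

(i) We have
$$\mathrm E_S\tilde I=\mathrm EI^Y+\chi_1^2\Lambda+2\,\mathrm{Re}\Big(e^{iL\omega}\chi_1^2M^{-1}\sum_ma_m\bar b_m\Big).$$
By Cauchy's estimates, each derivative of $\chi_1a_m$ and $\chi_1b_m$ is $\mathcal O(s_m)$. The Fourier coefficients of the second term are therefore $\mathcal O\{\Lambda_*(1+|\tau|)^{-p}\}$ for every $p$, and those of the third decay in the same way about $\tau=\pm L$. Up to the stated error, the window $\psi_0(\tau/k)$ keeps the second term and removes the third.

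By (10), $\mathrm EI^Y=f_Y+\mathcal O(L^{-1/2})$ uniformly. The smoothing kernel has bounded $L^1$ norm by (3), and it reproduces trigonometric polynomials of degree at most $k/2$. Jackson's theorem gives the bound on $\bar f_k$.

(ii) The Poincaré inequality, (11) and (12) give $\mathrm{var}_S[\sum_\tau y_\tau\tilde c_\tau]\lesssim|y|^2H/n$. This proves the first two bounds. For the third, bound the supremum by $\sum_{|\tau|<k}|\tilde c_\tau-\mathrm E_S\tilde c_\tau|$.

(iii) Write $(G,\psi)$ for either $(G_j,\psi_j)$. Split $G(\omega)$ into its constant, linear and quadratic parts in $Y$. The last two are uncorrelated. The constant part is negligible by the decay just noted, since $\psi$ is supported away from $0$ and $\pm1$.

For the linear part, let $F$ be $\chi_1a_m$, $\chi_1b_m$ or the conjugate of either. The Fourier coefficients of $F$ satisfy $\sum_t|t||F_t|\lesssim s_m$. Applying the lag-window $\psi(\tau/L)$ to $e^{-i\omega s}F(\omega)$ therefore yields $e^{-i\omega s}\{\psi(s/L)F(\omega)+\mathcal O(s_m/L)\}$. Using this with $s=\pm t$ and $s=\pm(L-t)$, the coefficient of $Y_{mL+t}$ in $G(\omega)$ is
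$$\frac{h_t}M\big\{\psi(t/L)\,\overline{a_m(\omega)}\,e^{-i\omega t}+\psi(1-t/L)\,b_m(\omega)\,e^{-i\omega(L-t)}+\mathcal O(s_m/L)\big\}.$$
The first two terms have disjoint supports in $t$. By (10) and the symmetry of $h$, the linear part has variance
$$M^{-1}\Big\{f(\omega)\Lambda(\omega)\int\psi^2h^2+\mathcal O(\Lambda_*L^{-1/2})\Big\}.$$

The quadratic part is $Y^{\rm T}QY$, where $Q$ is strictly lower triangular and block diagonal, with entries $M^{-1}h_sh_t\psi\{(s-t)/L\}e^{-i\omega(s-t)}$. Its variance is $2\,\mathrm{tr}(Q_0\Sigma_Y\bar Q_0\Sigma_Y)$, where $Q_0=(Q+Q^{\rm T})/2$. Applying (10) to each row and column of $Q$ gives $\|\Sigma_YQ_0-f(\omega)Q_0\|_{\rm F}^2\lesssim1/n$. Also
$$2\|Q_0\|_{\rm F}^2=\|Q\|_{\rm F}^2=M^{-1}\Big\{\int\psi^2h_2+\mathcal O(1/L)\Big\}.$$
The variance is therefore $M^{-1}\{f(\omega)^2\int\psi^2h_2+\mathcal O(L^{-1/2})\}$.

The mean of the quadratic part is the convolution of $f_Y$ with the spectral window of the taper and with the kernel of $\psi$. Both have bounded $L^1$ norm, and the second annihilates trigonometric polynomials whose degree is below a fixed multiple of $L$. By Jackson's theorem the mean is $\mathcal O(L^{-r})$. Since $ML^{-2r}\le L^{-1/2}$, we obtain
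$$M\,\mathrm E_S|G(\omega)|^2=f(\omega)^2\int\psi^2h_2+f(\omega)\Lambda(\omega)\int\psi^2h^2+\mathcal O(HL^{-1/2}).$$
With (9), this proves the first two claims in (iii).

Finally, the gradient of $M\int K|G|^2$ is $2M\,\mathrm{Re}\sum_\tau y_\tau\nabla_Y\tilde c_\tau$, where $y_\tau=\psi(\tau/L)\int K\bar Ge^{-i\omega\tau}d\omega$, so that $|y|^2\lesssim\int K^2|G|^2$. The equivalence of moments gives $\mathrm E_S|G|^4\lesssim H^2/M^2$. By the Poincaré inequality, (11), (12) and the Cauchy–Schwarz inequality,
$$\mathrm{var}_S\Big[M\int K|G|^2\Big]\lesssim\frac{M^2}n\cdot H\cdot\frac HM\|K\|^2=\frac{H^2\|K\|^2}L.\qquad∎$$

The next result shows that averages of $\tilde f$ have errors of the order expected from a periodogram of length $L$ with no leakage.

**Proposition 3.** *There are constants $\delta_1\in(0,\delta/16]$ and $C$ with the following property. For every $f\in\mathcal F(D)$ and every non-random $K$ supported within $\delta_1$ of $\omega_0$, with probability at least $0.9$,*
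$$\Big|\int K(\tilde f-f)\Big|\le C\|K\|L^{-1/2}.$$

*Proof.* By Lemma 2, Markov's inequality and (4), with probability at least $0.95$ we have $\Lambda_*\lesssim\lambda\lesssim\Lambda(\omega_0)$. Condition on such a realisation of $S$. Cauchy's estimate gives $|\Lambda'|\lesssim\Lambda_*$ on $\mathcal B_0$. For a sufficiently small fixed $\delta_1$ we therefore have $\mu\asymp H$ within $\delta_1$ of $\omega_0$.

Lemma 3(iii), applied with $K/\mu$, gives
$$\int K\Big(\frac{\hat v}\mu-f\Big)=\mathcal O_p(\|K\|L^{-1/2}),\qquad\int|K|\frac{|\hat v|}\mu=\mathcal O_p(\|K\|).$$
Since $k_0n^{-1/2}\lesssim L^{-1/2}$, parts (i) and (ii) give $\sup|\hat\mu_{k_0}/\mu-1|=\mathcal O_p(L^{-1/2})$ on the same interval. In particular, the truncation at $1/4$ is inactive with probability tending to one. Replacing the denominator $\mu$ by $\hat\mu_{k_0}$ thus changes the first integral by $\mathcal O_p(\|K\|L^{-1/2})$. All these bounds are uniform in $f$, $K$ and the realisation of $S$. ∎

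With $P_j$ the Legendre polynomials, define
$$K_{d,\varepsilon}(\omega)=\frac1\varepsilon\sum_{j=0}^d(j+\tfrac12)P_j(0)P_j\Big(\frac{\omega-\omega_0}\varepsilon\Big),\qquad|\omega-\omega_0|\le\varepsilon,$$
and set it to zero elsewhere. Integration against $K_{d,\varepsilon}$ evaluates polynomials of degree at most $d$ at $\omega_0$. Since $(j+\frac12)P_j(0)^2$ is bounded, $\|K_{d,\varepsilon}\|^2\lesssim d/\varepsilon$ for $d\geq1$.

**Proposition 4.** $\mathcal R\lesssim N^{-\nu}+(\log L/L)^{1/2}$.

*Proof.* First take $\varepsilon=L^{-1/(2r+1)}$ and
$$
\hat f_1=\int K_{r,\varepsilon}\tilde f.\tag{13}
$$
By Proposition 3 and Taylor's theorem, its error is $\mathcal O\{(\varepsilon L)^{-1/2}+\varepsilon^r\}=\mathcal O(L^{-\nu})$ with probability at least $0.9$. If $\ell\ge M$ then $N\le2L$, and the claim follows.

If $\ell<M$ then $N\asymp n/(1+\ell)$. In this case we use $\tilde f$ only to estimate the smooth function $\Lambda$. Put $k=\lceil N^{1/(2r+1)}\rceil$, $d=\lceil(p_0+1)\log L\rceil$ and $K=K_{d,\delta_1}$, and define
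$$\hat f_2=\hat\mu_k(\omega_0)-\int K(\hat\mu_{k_0}-\tilde f).$$
Its error is
$$\{\hat\mu_k(\omega_0)-\mu(\omega_0)\}-\int K(\hat\mu_{k_0}-\mu)+\int K(\tilde f-f)+\Big\{\Lambda(\omega_0)-\int K\Lambda\Big\}.$$
We have $H=\mathcal O_p(1+\ell)$ and $(1+\ell)/n\lesssim1/N\le1/L$. By Lemma 3(i) and (ii), the first term is $\mathcal O_p(N^{-\nu}+L^{-1/2})$ and the second is $\mathcal O_p\{(d/L)^{1/2}\}$. By Proposition 3, the third is $\mathcal O\{(d/L)^{1/2}\}$ with probability at least $0.9$.

On the support of $K$, the analytic function $\Lambda$ differs from its Taylor polynomial of degree $d$ at $\omega_0$ by $\mathcal O(\Lambda_*4^{-d})$. The fourth term is therefore $\mathcal O_p(d^{1/2}/L)$. ∎

### 3.3 Linear correction

The linear rate is attained by dividing out $\kappa_\tau$, which is the lag reshaping of Nuttall & Carter (1982), and then applying a flat-top window. With $k=\lceil n^{1/(2r+1)}\rceil$, define
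$$\hat f_{\rm Lin}=\sum_\tau\psi_0(\tau/k)\kappa_\tau^{-1}c_\tau e^{-i\omega_0\tau}.$$

**Proposition 5.** *Uniformly over $\mathcal F(D)$, $\ \mathrm E\{\hat f_{\rm Lin}-f(\omega_0)\}^2\lesssim n^{-2\nu}+\ell^2/M$.*

*Proof.* The mean is $\sum_\tau\psi_0(\tau/k)\gamma(\tau)e^{-i\omega_0\tau}$. The contribution of $f_S$ is negligible by (3), and that of $f_Y$ is $f(\omega_0)+\mathcal O(k^{-r})$ by Jackson's theorem. For the variance, write
$$\hat f_{\rm Lin}=\frac{\hat\mu_k(\omega_0)}{\kappa_0}+\sum_\tau y_\tau c_\tau e^{-i\omega_0\tau},\qquad y_\tau=\psi_0(\tau/k)(\kappa_\tau^{-1}-\kappa_0^{-1}).$$
By Lemma 2 and Lemma 3(i) and (ii), the first term has variance $\mathcal O\{k(1+\ell)/n+\ell^2/M\}$. We prove the same bound for the second.

For $0\le\tau\le L/2$ we have $\kappa_\tau\asymp1$, $\Delta\kappa_\tau=\mathcal O(1/L)$ and $\Delta^2\kappa_\tau=\mathcal O(1/L^2)$. Allowing for the corner of $\kappa_\tau$ at $\tau=0$, it follows that
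$$\max|y_\tau|+\sum|\Delta y_\tau|\lesssim k/L,\qquad\sum|\Delta^2y_\tau|\lesssim1/L.$$
The second term is $n^{-1}$ times a block diagonal form in $X$. Each block $Q$ has entries $F_{s,t}e^{-i\omega_0(s-t)}$, where $F_{s,t}=\eta_s\eta_ty_{s-t}$. Every row and column of $F$ has maximum and total variation $\mathcal O(k/L)$, and $\sum_{s,t}|\Delta_s\Delta_tF_{s,t}|\lesssim1$. For $\omega$ and $\omega'$ in the support of $f_S$, summation by parts in one index, and then in both, gives
$$|Qe_\omega|^2\lesssim k^2/L\le k,\qquad|e_{\omega'}^{\rm H}Qe_\omega|\lesssim1.$$

Now substitute $X=Y+S$. The part quadratic in $Y$ has variance $\mathcal O(M\|Q\|_{\rm F}^2/n^2)=\mathcal O(k/n)$. The cross term has variance $\mathcal O(MDk/n^2)=\mathcal O(k\ell/n)$. The part quadratic in $S$ has variance at most a constant times
$$\frac{D^2}{n^2}\iint\Big|\sum_me^{i(\omega-\omega')mL}\Big|^2d\omega\,d\omega'\asymp\frac{\ell^2}M.$$
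Finally, $k\ell/n\le k/n+\ell^2/M$ and $k/n\asymp k^{-2r}\asymp n^{-2\nu}$. ∎

A constant estimator has error $\mathcal O(1)$, and $n^{-\nu}\lesssim N^{-\nu}$. Propositions 4 and 5 therefore give the upper bounds in (1) and (2). With Proposition 2, this proves Theorem 1.

**Remark 1.** The loss in Theorem 1 is caused by forming $I$, and is not present in the data. Suppose instead that $h$ is smooth and compactly supported in $(0,1)$. The boundary terms in the proof of Lemma 2 then vanish. Also, $\psi_0(\tau/k)/\kappa_\tau$ is a smooth function of $\tau/k$ with uniformly bounded derivatives, so (3) applies to it. Hence $S$ contributes negligibly to $\hat f_{\rm Lin}$, whose error is $\mathcal O_p(n^{-\nu})$ for every $D\le L^{p_0}$. Under Assumptions 1 and 2, by contrast, (1) shows that this rate is attainable if and only if $D^2\lesssim Ln^{1/(2r+1)}$. Beyond that point, no bias correction can stand in for a better taper.

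## 4 Rates under the canonical parameterisation

Take $r=2$, $L\asymp n^{1/3}$ and $D\asymp n^\beta$, under Assumptions 1 and 2. Theorem 1 gives five regimes.

| Dynamic range | Best correction | Best linear correction |
|---|---|---|
| $0\le\beta\le4/15$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $4/15<\beta\le1/2$ | $n^{\beta-2/3}$ | $n^{\beta-2/3}$ |
| $1/2<\beta\le11/12$ | $n^{-1/6}$, up to $(\log n)^{1/2}$ | $\min(n^{\beta-2/3},1)$ |
| $11/12<\beta\le1$ | $n^{-(8-6\beta)/15}$ | $1$ |
| $\beta>1$ | $n^{-2/15}$ | $1$ |

The uncorrected estimator ceases to be uniformly consistent at $\beta=1/3$, and linear correction postpones this to $\beta=2/3$. For $\beta\le1/2$, no choice of bases, weights or constraints can improve on the linear rate. For $\beta>1/2$, the fluctuations of $I$, which a least squares fit treats as noise, permit a polynomial improvement. The correction (13) does not depend on $D$, and attains the rate $n^{-2/15}$ for every fixed $\beta$.

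We have not determined whether the logarithm in the third regime is necessary. The results concern orders of magnitude, and we have not assessed the new corrections numerically. They do not cover overlapping segments, tapers such as Hann's that vanish to finite order, or values of $M$ outside Assumption 2. In particular, the simulations of Astfalck et al. (2024b) use a taper of the kind treated here, but their example with $L=2^9$ and $M=2^5$ lies outside our range.

## References

Astfalck, L. C., Sykulski, A. M. & Cripps, E. J. (2024a). Debiasing Welch's method for spectral density estimation. *Biometrika*, asae033.

Astfalck, L. C., Sykulski, A. M. & Cripps, E. J. (2024b). Bias correction of quadratic spectral estimators. arXiv:2410.12386.

Carbery, A. & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* **8**, 233–248.

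Corcuera, J. M. & Kohatsu-Higa, A. (2011). Statistical inference and Malliavin calculus. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Springer Basel.

Dahlhaus, R. (1990). Nonparametric high resolution spectral estimation. *Probability Theory and Related Fields* **85**, 147–180.

Das, S., Hajian, A. & Spergel, D. N. (2009). Efficient power spectrum estimation for high resolution CMB maps. *Physical Review D* **79**, 083008.

Gabor, D. (1948). A new microscopic principle. *Nature* **161**, 777–778.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7**, 899–912.

Halko, N., Martinsson, P. G. & Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* **53**, 217–288.

Karnik, S., Romberg, J. & Davenport, M. A. (2022). Thomson's multitaper method revisited. *IEEE Transactions on Information Theory* **68**, 4864–4891.

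Nuttall, A. H. & Carter, G. C. (1982). Spectral estimation using combined time and lag weighting. *Proceedings of the IEEE* **70**, 1115–1125.

Pintelon, R., Schoukens, J. & Vandersteen, G. (1997). Frequency domain system identification using arbitrary signals. *IEEE Transactions on Automatic Control* **42**, 1717–1720.

Politis, D. N. & Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis* **16**, 67–103.

Romero, J. L. & Speckbacher, M. (2021). Spectral-norm risk rates for multi-taper estimation of Gaussian processes. arXiv:2110.06625.
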